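# Monotone Q-Learning with UCB Exploration Misses the Minimax Regret by a Factor √H, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** With $S$ states, $A$ actions and horizon $H$, the minimax regret over $K$ episodes has order $\sqrt{H^3SAK}$. The best bound for Q-learning with Upper Confidence Bound (UCB) exploration is larger by $\sqrt H$. We show that this factor is inherent in every *monotone* rule, in which each Q-value is a nondecreasing function of its past targets and does not underestimate constant data. This class contains all learning rates in $[0,1]$ and all nonnegative count-based bonuses. In our model rewards may be random, episodes may end early, and the return is at most $H$. For $S\ge H\ge16$, $A\ge2$ and $K\ge H^2SA$, every monotone rule that is an upper confidence bound with error probability $H^{-6}$ has worst-case regret $\Omega(\sqrt{H^4SAK/\log K})$. Any other monotone rule obeys the same bound outside at most one interval $[K_0,H^{14}K_0]$. We give a monotone rule that matches the bound up to logarithms, with no burn-in cost. We extend both results to uniform grids when the optimal Q-function is Lipschitz. We also show that the learning rate $1/t$ can have linear regret for $e^{H-3}$ episodes under any nonnegative count-based bonus.

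**Keywords:** reinforcement learning; Q-learning; learning rate; regret lower bound; theory of machine learning

## 1. Background

### 1.1. Markov Decision Process

In an episodic Markov Decision Process (MDP), an agent observes a state, chooses an action, receives a reward and moves to a random next state. An episode lasts at most $H$ steps. When the laws of rewards and transitions are unknown, the agent must learn while acting. Its regret is the reward it loses relative to an optimal policy.

### 1.2. Model-Based and Model-Free Reinforcement Learning

A model-based method remembers where each transition led, so it can revalue old transitions when its estimates change. Q-learning keeps only a *target*: the reward plus the value that the next state was believed to have at that moment. Old targets therefore become stale. A large learning rate discards them quickly but averages little noise. A small learning rate does the opposite.

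## 2. Introduction

The minimax regret in finite episodic MDPs is $\tilde\Theta(\sqrt{H^3SAK})$ [1,2]. Jin et al. [3] analyzed Q-learning with UCB exploration and learning rate $(H+1)/(H+t)$. They obtained $\tilde O(\sqrt{H^5SAK})$ with a Hoeffding bonus and $\tilde O(\sqrt{H^4SAK}+\sqrt{H^9S^3A^3})$ with a Bernstein bonus. The remaining factor $\sqrt H$ was later removed by reference values [4,5] and by momentum [6]. Both devices evaluate each next state under a second value function.

In metric spaces of covering dimension $d$, Q-learning on nets and on adaptive partitions has regret $\tilde O(H^{5/2}K^{(d+1)/(d+2)})$ [7–9]. Tuning the mesh in the aggregation bound of [10] improves the horizon factor to $H^{(d+5)/(d+2)}$. These works all use the learning rate of [3], which effectively averages a fraction $1/H$ of the data. Ye and Chen [11] instead used the rate $1/t$, which averages all of it, and controlled stale targets by assuming that the value estimates converge quickly. Their choice raises a general question. Is there any way of weighting or combining past targets that makes Q-learning as data-efficient as a model-based method?

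The closest negative result is that of Li et al. [12]. They showed that Q-learning loses a horizon factor in discounted MDPs with a generative model, for constant and rescaled linear learning rates. Slow convergence under the rate $1/t$ is classical in the discounted setting [13,14], and [3,10] warn of it in the episodic setting. These statements concern particular schedules. We know of no earlier regret lower bound that separates all learning rates and bonuses, or nonlinear updates, from the minimax rate.

The mechanism is as follows. An optimistic monotone estimate needs about $\sigma^2/\Delta^2$ samples to follow a drop of size $\Delta$ in its targets under noise $\sigma$. Such delays add up along the horizon, so each step can afford only a fraction $1/H$ of the episodes. The proof adapts the change of measure of Lai and Robbins [15], applied after a stopping time as in change detection [16].

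The contributions, under the conditions stated in Section 4, are: (1) a lower bound $\tilde\Omega(\sqrt{H^4SAK})$ for monotone UCB rules, which extends to all monotone rules outside one interval of $K$; (2) a matching monotone rule without burn-in; and (3) the corresponding horizon factor $H^{(d+4)/(d+2)}$ on uniform grids. Appendix A shows that the constant in the convergence assumption of [11] can be exponential in $H$.

## 3. Notation and Settings

### 3.1. Q-Learning

At step $h\in[H]$, action $a_h$ in state $x_h$ produces a pair $(r_h,x_{h+1})\sim\mathcal P_h(\cdot\mid x_h,a_h)$. Here $r_h\ge0$ and $x_{h+1}\in\mathcal S\cup\{\bot\}$. The symbol $\bot$ ends the episode and has value zero, and $x_{H+1}=\bot$. The total reward from any step and state is at most $H$.

The optimal values satisfy
$$Q_h^*(x,a)=\mathbb E[r_h+V_{h+1}^*(x_{h+1})\mid x,a],\qquad V_h^*(x)=\sup_aQ_h^*(x,a).$$
Write $\mathrm{gap}_h(x,a)=V_h^*(x)-Q_h^*(x,a)$.

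### 3.2. Lipschitz Assumption

For finite spaces, each state-action pair is a *cell*. For metric spaces, we fix finite measurable partitions of $\mathcal S$ and $\mathcal A$, and the cells are the products of their parts. The agent plays one fixed representative from each part of $\mathcal A$.

Let $N$ be the number of cells, and let $\eta$ bound the oscillation of every $Q_h^*$ on every cell. In the finite case, $N=SA$ and $\eta=0$. If $Q_h^*$ is $L$-Lipschitz and the cells have diameter at most $r$, we take $\eta=Lr$.

### 3.3. Performance Measure

Let $\pi_\ell$ be the policy in episode $\ell$, and let
$$\mathrm{Regret}(k)=\sum_{\ell\le k}\big(V_1^*(x_1^\ell)-V_1^{\pi_\ell}(x_1^\ell)\big).$$
Telescoping the Bellman equation gives
$$\mathbb E\,\mathrm{Regret}(k)=\mathbb E\sum_{\ell\le k}\sum_h\mathrm{gap}_h(x_h^\ell,a_h^\ell).\tag{1}$$
Terms after the end of an episode are zero. Logarithms are natural unless a base is shown.

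### 3.4. Iterative Updating Rule

**Definition 1** (Monotone rule). A *rule* is a family of measurable functions $\Phi_{h,t}:[0,2H]^t\to\mathbb R$, for $h\in[H]$ and $t\ge0$. A cell that has recorded targets $y_1,\dots,y_t$ at step $h$ has Q-value $\Phi_{h,t}(y_1,\dots,y_t)$. The rule is *monotone* if:

1. $\Phi_{h,t}$ is nondecreasing in each argument.
2. $\Phi_{h,t}(c,\dots,c)\ge c$ for all $c\in[0,H]$. In particular, $\Phi_{h,0}\ge H$.

A rule may depend on $S$, $A$, $H$ and a planned number of episodes. Its memory and running time are unrestricted.

The usual update
$$Q\leftarrow(1-\alpha_{h,t})Q+\alpha_{h,t}(y_t+b_{h,t}),\qquad Q\text{ initially }H,\tag{2}$$
is monotone for all sequences $\alpha_{h,t}\in[0,1]$ and $b_{h,t}\ge0$. So are averages over windows or stages, medians, and their running minima, with nonnegative bonuses. So is the monotone Bernstein bound of [17], applied to a window of targets.

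**Definition 2** (Validity). A rule is *$(\delta,\tau,n)$-valid* if, for every $h$ and every i.i.d. sequence in $[0,H]$ with mean $\mu$,
$$\mathbb P\big(\exists t\le n:\ \Phi_{h,t}(y_1,\dots,y_t)<\mu-\tau\big)\le\delta.$$
It is a *UCB rule up to count $n$* if it is $(H^{-6},0,n)$-valid.

Actions are chosen greedily, and ties go to the first action in a fixed order.

**Lemma 1.** *The following hold for a monotone rule.*

1. *If all targets of a cell are at least $c\in[0,H]$, then its Q-value is at least $c$.*
2. *Fix a state and a step, and let action $a$ precede action $b$. Suppose that all targets recorded so far for $a$ are at least $c$, and all those for $b$ are at most $c$. Then $b$ has been played there at most as often as $a$.*

**Proof.** The first claim follows by comparison with the constant sequence. For the second, whenever the two counts are equal, monotonicity gives $Q(a)\ge Q(b)$. Hence $b$ is not played at that moment. □

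## 4. Performance Measure Algorithms and Theorems

Let $R_\Phi(k)$ be the supremum of $\mathbb E\,\mathrm{Regret}(k)$ for Algorithm 1, over MDPs with $S$ states, $A$ actions and i.i.d. initial states. Put
$$\beta(k)=2^{-22}H^2\sqrt{SAk/\log k}.$$

**Theorem 1.** *Let $S\ge H\ge16$, $A\ge2$ and $k\ge H^2SA$. Let $\Phi$ be any monotone rule.*

*(a) If $\Phi$ is a UCB rule up to count $k$, then $R_\Phi(k)\ge\beta(k)$.*

*(b) With no further assumption, if $R_\Phi(k)<\beta(k)$, then $R_\Phi(k')\ge\beta(k')$ for every $k'\ge H^{14}k$.*

**Algorithm 1** Q-learning with rule $\Phi$.

1. Start with an empty list of targets for each step and cell. At all times, $Q_h$ is given by $\Phi$, $V_h(x)=\min\{H,\max_aQ_h(x,a)\}$, and $V_h(\bot)=0$.
2. In each episode, for $h=1,2,\dots$ until the episode ends:
   - play $a_h=\arg\max_aQ_h(x_h,a)$ and observe $(r_h,x_{h+1})$;
   - append $r_h+V_{h+1}(x_{h+1})$ to the step-$h$ list of the cell of $(x_h,a_h)$.

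For the matching upper bound, fix $K$ and put
$$\iota=4\log(2NHK),\qquad \Lambda=\{2^{-j}/(4H):j=0,\dots,\lfloor\log_2K\rfloor\}.$$
Following [4], split each list into stages of lengths $n_1=H$ and $n_{j+1}=\lfloor(1+1/H)n_j\rfloor$. The Q-value is $H$ until the first stage is complete. Afterwards, if $y_1,\dots,y_n$ is the last complete stage, it is
$$\eta+\min_{\lambda\in\Lambda}\Big\{\frac1\lambda\log\Big(\frac1n\sum_{i=1}^ne^{\lambda y_i}\Big)+\frac{4\iota}{\lambda n}\Big\}.\tag{3}$$
This rule is monotone and needs $O(\log K)$ numbers per step and cell. Formula (3) is an entropic value-at-risk [18]. Exponential transforms of values also appear in risk-sensitive learning [19].

**Theorem 2.** *Under rule (3), for adaptively chosen initial states and every $k\le K$,*
$$\mathbb E\,\mathrm{Regret}(k)\le C\big(H^2\iota\sqrt{Nk}+\eta Hk\big),$$
*where $C$ is an absolute constant.*

Thus, for $S\ge H\ge16$, $A\ge2$ and $K\ge H^{16}SA$,
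$$\inf_{\Phi\text{ monotone}}\ \max_{H^2SA\le k\le K}\ \frac{R_\Phi(k)}{\sqrt{SAk}}=\tilde\Theta(H^2).$$

Unrestricted algorithms achieve $\tilde O(H^{3/2})$ in place of $H^2$ [2]. That guarantee applies to our hard instances, whose rewards lie in $[0,1]$ except for a final one in $[0,H]$. Indeed, a learner can randomly round each reward to an endpoint of its range, record the result in the state, and pay it out over the following steps. This gives an equivalent MDP with known unit rewards, $O(S)$ states and horizon $O(H)$.

For metric spaces, write
$$\rho(K)=L^{\frac d{d+2}}H^{\frac{d+4}{d+2}}K^{\frac{d+1}{d+2}}.$$

**Theorem 3.** *Consider MDPs in which every $Q_h^*$ is $L$-Lipschitz.*

*(a) Suppose that for each $r\le1$ there is a partition as in Section 3.2 with $O(r^{-d})$ cells of diameter at most $r$. If $K\ge H^2/L^2$, then rule (3) on a suitable partition has expected regret $\tilde O(\rho(K))$.*

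*(b) Let $\mathcal S=[0,1]^{d_1}$ and $\mathcal A=[0,1]^{d_2}$ carry the maximum metric, with $d_1,d_2\ge1$ and $d=d_1+d_2$. Let $H\ge16$ and $L\ge4H$. Run any monotone UCB rule up to count $K$ on any uniform grid with $q^d\le K/H^2$ cells, playing cell centers in lexicographic tie-breaking order. Then, for an absolute $c>0$, its worst-case expected regret is at least*
$$c\min\{HK,\ \rho(K)(\log K)^{-1/(d+2)}\}.$$

## 5. Main Analysis

### 5.1. Change of Measure

Write $[y]=\min\{H,\max\{0,y\}\}$. The next lemma says that a valid rule cannot react quickly to a small drop in its targets.

**Lemma 2.** *Let $\Phi$ be $(\delta,\tau,n)$-valid. Let $(g_t)$ be standard Gaussians adapted to a filtration $(\mathcal F_t)$, with $g_{t+1}$ independent of $\mathcal F_t$. Let $\theta$ be a bounded stopping time, $p\ge1$ an integer, $\sigma>0$ and $\Delta=\sigma/\sqrt p$. Suppose that $[\mu+\sigma g_1]$ has mean at least $\mu-\tau$, and set*
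$$\tilde y_t=\big[\mu+\sigma g_t-\Delta\mathbf 1\{t>\theta\}\big].$$
*Then*
$$\mathbb P\big(\exists t\le\min\{n,\theta+p\}:\ \Phi_{h,t}(\tilde y_1,\dots,\tilde y_t)<\mu-2\tau\big)\le\sqrt{e\delta}.$$

**Proof.** Call the event $E$. Put $u=1/\sqrt p$ and
$$Z=\exp\sum_{t=\theta+1}^{\theta+p}(ug_t-u^2/2).$$
Successive conditioning gives $\mathbb EZ=1$ and $\mathbb EZ^{-1}=e^{pu^2}=e$.

Under the probability measure with density $Z$, the variables $g_t'=g_t-u\mathbf 1\{\theta<t\le\theta+p\}$ are i.i.d. standard Gaussians. For $t\le\theta+p$ we have $\tilde y_t=[\mu+\sigma g_t']$. Validity therefore gives $\mathbb E(Z\mathbf 1_E)\le\delta$. By the Cauchy–Schwarz inequality,
$$\mathbb P(E)^2\le\mathbb E(Z\mathbf 1_E)\,\mathbb EZ^{-1}\le e\delta.\qquad\square$$

### 5.2. Removing the Assumption of Optimism

**Lemma 3.** *If a monotone rule is not $(\delta,\tau,n)$-valid, then $R_\Phi(k')\ge\delta\tau(k'-n)$ for all $k'\ge n$.*

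**Proof.** Take a step $h$ and a law with mean $\mu$ that violate validity. Q-values are nonnegative by Lemma 1, so $\mu>\tau$.

Use one state and zero rewards before step $h$. At step $h$, every action ends the episode. The first action pays a draw from the violating law, and the others pay $\mu-\tau$.

The Q-values of the other actions never fall below $\mu-\tau$. With probability greater than $\delta$, the first action falls below this level within $n$ plays. It is then never played again, and every episode played with another action has gap $\tau$. □

### 5.3. Lower Bound of Cumulative Regret

Assume $S\ge H\ge16$, $A\ge2$ and $k\ge H^2SA$. Define
$$m=\lfloor H/16\rfloor,\quad B=\Big\lfloor\frac S{8m+1}\Big\rfloor,\quad J=\lceil m/4\rceil,\quad s=\Big\lfloor\frac k{4BJmA}\Big\rfloor,\quad w=mAs,\quad n_0=Jw,$$
$$\sigma^2=\frac m{8\log k},\qquad\Delta=\frac\sigma{\sqrt{4s}},\qquad\tau=\frac\Delta8,\qquad G=\frac{m\Delta}4.$$
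We have $m\ge H/32$ and $S/(18m)\le B\le S/(8m)$. It follows that
$$32H\le s\le\frac{18k}{SAm},\qquad\frac k{8B}\le n_0\le\frac k{4B},\qquad\frac m{24}\sqrt{\frac{SA}{k\log k}}\le\Delta\le1.\tag{4}$$

The hard MDP has $B$ disjoint *corridors*. Each has $8m+1$ states, called levels $v=0,\dots,8m$. Level 0 also serves as the corridor's *root* at step 1 and its *gate* at step 2. The initial state is a uniformly random root. Put $\bar v=(9m-1)/2$.

- **Step 1.** The first $\lceil A/2\rceil$ actions pay zero and lead to the gate. The others pay $\bar v+G$ and end the episode.
- **Step 2.** Every action pays zero and leads to a uniform level in $\{4m,\dots,5m-1\}$. This level has mean $\bar v$.
- **Steps $3,\dots,m+2$.** At level $v$, every action draws a standard Gaussian $g$. Let $z$ be $v$ plus $\sigma g$ clipped to $\pm\min\{v,8m-v\}$. The reward is $z-\lfloor z\rfloor$, and the next level is $\lfloor z\rfloor$.
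- **Later steps.** At level $v>0$, every action pays 1 and leads to $v-1$. Level 0 is absorbing and pays zero.

Unreachable pairs pay zero and stay in place. Since $H-m-2\ge8m$, there is time to pay out every level. The clipping is symmetric, so $V_h^*(v)=v$ for $3\le h\le m+3$. The gate therefore has value $\bar v$, and entering a corridor has gap $G$.

A *pass* is an episode that enters a given corridor. The values inside a corridor change only during its passes. We may therefore run each corridor for $n_0$ passes on its own randomness, independently of the initial states.

**Lemma 4.** *Let $\Phi$ be monotone and $(H^{-6},\tau,k)$-valid. For each corridor, with probability at least $1/2$, the gate satisfies $V_2\ge\bar v+G$ at the start of each of the first $n_0$ passes.*

**Proof.** Put $\delta=H^{-6}$ and split the passes into $J$ consecutive blocks of length $w$. Give each triple of step, level and action its own i.i.d. sequence of random draws, consumed in order. The draws used in successive passes are then i.i.d., whatever actions are chosen. We exclude three bad events.

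*Large excursions.* In one pass, some partial sum of the $m$ variables $\sigma g$ exceeds $m$ in absolute value with probability at most $2e^{-m/(2\sigma^2)}=2k^{-4}$. Exclude this in all $n_0$ passes. Then the levels at steps $3,\dots,m+3$ lie in $[2m,6m]$. Also $|\sigma g|\le2m$, so no clipping occurs.

*Crowded blocks.* The unclipped walk is a uniform level plus an independent integer. At a given step, it therefore occupies a given level with probability at most $1/m$. By the Chernoff bound, it does so more than $2As$ times in a block with probability at most $e^{-As/3}$. Exclude this for all noisy steps, all levels in $[2m,6m]$ and all blocks.

*Fast reactions.* For $0\le i\le m$, let $h_i=m+3-i$ and
$$e_i(j)=\Delta(3i/4+1-j).$$
These numbers satisfy
$$e_{i-1}(j)=e_{i-1}(j-1)-\Delta,\qquad e_i(j)=e_{i-1}(j-1)-2\tau.\tag{5}$$

Fix $i\ge1$, a block $j\le J$, a level $v\in[2m,6m]$ and an action. Let $(g_t)$ be that action's Gaussian sequence at step $h_i$ and level $v$. Let $\theta$ be the number of entries consumed before block $j$. This is a bounded stopping time when $\mathcal F_t$ is generated by $g_1,\dots,g_t$ and all the other sequences.

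Apply Lemma 2 with $p=4s$ and $\mu=v+e_{i-1}(j-1)\in[m,7m]$. Its hypothesis on the mean holds because $H-\mu\ge9m$ and
$$\mathbb E(\sigma g_1-9m)_+\le\sigma k^{-4}\le\tau.$$
Call the action *fast* if the event in Lemma 2 occurs. By Markov's inequality, at least half of the actions are fast with probability at most $2\sqrt{e\delta}$. Exclude this for all $(i,j,v)$.

There are at most $5m^3\le H^3/800$ such triples. The excluded events thus have total probability at most
$$2k^{-3}+\frac{H^3}{800}\big(e^{-As/3}+2\sqrt e\,H^{-3}\big)<\frac14.$$

Outside these events, we claim that at the start of every pass in block $j$,
$$V_{h_i}(v)\ge v+e_i(j)\qquad\text{for all }v\in[2m,6m].\tag{6}$$

For $i=0$, backward induction over the payout steps with Lemma 1 gives $V_{m+3}(v)\ge v$. This suffices because $e_0(j)\le0$.

Assume (6) for $i-1$ and all blocks. A target recorded at step $h_i$ and level $v$ during block $j'$ is then at least
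$$(z-\lfloor z\rfloor)+\lfloor z\rfloor+e_{i-1}(j')=v+\sigma g+e_{i-1}(j').$$
By (5), targets from before block $j$ are at least $\mu+\sigma g$, and targets from block $j$ are at least $\mu+\sigma g-\Delta$. Targets are also nonnegative. They therefore dominate the sequence $\tilde y$ of Lemma 2, entry by entry.

The level is visited at most $2As$ times in block $j$. So fewer than half of its actions are played more than $4s$ times in that block. Fewer than half are fast. Hence some action is neither.

By monotonicity, the Q-value of this action stays at least $\mu-2\tau=v+e_i(j)$ throughout the block. This number is below the cap $H$, which proves (6).

Finally, $e_m(j)\ge m\Delta/2$ for $j\le J$. The targets of the first action at the gate therefore dominate an i.i.d. sequence in $[0,H]$ with mean $\bar v+m\Delta/2$. Except with further probability $\delta$, validity keeps its Q-value at least $\bar v+m\Delta/2-\tau\ge\bar v+G$. □

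**Lemma 5.** *Under the hypotheses of Lemma 4, the MDP above satisfies*
$$\mathbb E\,\mathrm{Regret}(k)\ge Gk/32\ge\beta(k).$$

**Proof.** Fix a corridor. The number of visits to its root is binomial with mean $k/B\ge8$. By Chebyshev's inequality and (4), it is at least $k/(2B)\ge2n_0$ with probability at least $1/2$. This event is independent of the event in Lemma 4.

Suppose that both events hold, but that fewer than $n_0$ passes occur. Every target of an entering action is then at least $\bar v+G$. Every target of a stopping action is at most $\bar v+G$.

By Lemma 1, no stopping action has been played more often than any entering action. So at least half of the visits to the root are passes, which is a contradiction.

The expected number of passes over all corridors is therefore at least $Bn_0/4\ge k/32$. Each has gap $G$. By (4),
$$\frac{Gk}{32}\ge\frac{m^2}{3072}\sqrt{\frac{SAk}{\log k}}\ge\beta(k).\qquad\square$$

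### 5.4. Upper Bound of Cumulative Regret

We now analyze rule (3). Let $V_h^\ell$ be the estimate at the start of episode $\ell$. Along that episode, define
$$\xi_h^\ell=r_h+V_{h+1}^*(x_{h+1})-Q_h^*(x_h,a_h),\qquad\phi_h^\ell=(V_h^\ell-V_h^*)(x_h).$$
The recorded target equals $Q_h^*(x_h,a_h)+\xi_h^\ell+\phi_{h+1}^\ell$. The variables $\xi_h^\ell$ are martingale differences bounded by $2H$.

**Lemma 6.** *With probability at least $1-1/(H^2K)$, every initial segment of every stage satisfies*
$$\sum_i(e^{\lambda\xi_i}-1)\ge-2\iota\qquad\text{for all }\lambda\in\Lambda.\tag{7}$$
*On this event, $V_h^\ell\ge V_h^*$ for all $h$ and $\ell\le K$.*

**Proof.** The function $u\mapsto\exp((1-e^u)/2)$ is concave for $u\le\log2$, and $|\lambda\xi_i|\le1/2$. By Jensen's inequality, $\exp\big(\frac12\sum_i(1-e^{\lambda\xi_i})\big)$ is a supermartingale within each stage. Ville's inequality bounds the failure probability of (7) by $e^{-\iota}$ for each stage and each $\lambda$. There are at most $NHK^2$ such choices, which gives the stated probability.

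For a complete stage of length $n$, the average of $e^{\lambda\xi_i}$ is at least $\max\{1/2,\,1-2\iota/n\}$. Its logarithm is therefore at least $-4\iota/n$.

Suppose optimism holds at step $h+1$. For any $(x,a)$ in a cell, the targets of that cell satisfy $y_i\ge Q_h^*(x,a)-\eta+\xi_i$. Thus (3) is at least $Q_h^*(x,a)$. Backward induction completes the proof. □

**Lemma 7.** *For every $\lambda\in\Lambda$ and $k\le K$,*
$$\mathbb E\,\mathrm{Regret}(k)\le C\big(\lambda H^2k+H^2N\iota^2/\lambda+\eta Hk\big).$$

**Proof.** Work on the event of Lemma 6. Let
$$F(u)=\frac{e^{2\lambda u}-1}{2\lambda},\qquad\psi_h^\ell=\phi_h^\ell+\mathrm{gap}_h(x_h^\ell,a_h^\ell)\in[0,H].$$
We have $F'\le2$ on $(-\infty,H]$ and $F'\ge1$ on $[0,\infty)$. Since $F(u)\ge(e^{\lambda u}-1)/\lambda$, inequality (7) gives $\sum_iF(\xi_i)\ge-2\iota/\lambda$ on each initial segment of a stage.

Suppose the cell played at step $h$ has a last complete stage of length $n$. Let $\xi_i$ and $\phi_i$ be the noises and next-state errors in that stage. Applying the Cauchy–Schwarz inequality inside (3) gives
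$$\psi_h^\ell\le2\eta+\frac{4\iota}{\lambda n}+\frac1{2\lambda}\log\frac1n\sum_ie^{2\lambda\xi_i}+\frac1{2\lambda}\log\frac1n\sum_ie^{2\lambda\phi_i}.$$
Set
$$b=2\eta+\frac1n\Big(\frac{4\iota}\lambda+\sum_iF(\xi_i)\Big)\ge0.$$
Using $\log x\le x-1$ on the first logarithm, we get $F(\psi_h^\ell-b)\le\frac1n\sum_iF(\phi_i)$. Hence
$$F(\psi_h^\ell)\le\frac1n\sum_iF(\phi_i)+2b.\tag{8}$$

We sum (8) over $\ell\le k$ using three facts:

- A complete stage of length $n$ is used at most $(1+1/H)n$ times.
- At most $HN$ visits have no complete stage, and each contributes at most $2H$.
- Each cell starts at most $H\iota$ stages, because $n_{j+1}\ge(1+1/(2H))n_j$.

Adding the nonnegative quantities $4\iota/\lambda+\sum_iF(\xi_i)$ for unfinished stages, we obtain
$$\sum_\ell F(\psi_h^\ell)\le\Big(1+\frac1H\Big)\sum_\ell F(\phi_{h+1}^\ell)+W_h,$$
$$W_h=2H^2N+4\eta k+\frac{16NH\iota^2}\lambda+4\sum_\ell F(\xi_h^\ell)\ge0.$$
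Also $F(\psi_h^\ell)\ge F(\phi_h^\ell)+\mathrm{gap}_h(x_h^\ell,a_h^\ell)$. Multiply by $(1+1/H)^{h-1}$ and sum over $h$. The terms in $\phi$ telescope, leaving
$$\sum_{\ell,h}\mathrm{gap}_h(x_h^\ell,a_h^\ell)\le e\sum_hW_h.\tag{9}$$
Off the event of Lemma 6, the left side exceeds the right by at most $CH^2k$. So (9) holds in expectation up to an additive constant.

It remains to bound the noise. Since $|2\lambda\xi_h|\le1$, we have $\mathbb EF(\xi_h)\le2\lambda\mathbb E\xi_h^2$. Within one episode, put
$$M_h=r_1+\dots+r_{h-1}+V_h^*(x_h)\in[0,2H].$$
Then $M_{h+1}=M_h-\mathrm{gap}_h+\xi_h$, so
$$\mathbb E\xi_h^2\le\mathbb EM_{h+1}^2-\mathbb EM_h^2+4H\,\mathbb E\,\mathrm{gap}_h.$$
The return is at most $H$, and the expected gaps sum to at most $H$. Thus $\sum_h\mathbb E\xi_h^2\le5H^2$. Substitute this into (9), and use (1) and $H\le1/\lambda$. □

## 6. Regret Bound in Covering Dimension

**Lemma 8.** *In the setting of Theorem 3(b), the worst-case expected regret is at least $HK\min\{1,L/(2q)\}$. If $q\ge4H$, it is also at least $2^{-23}H^2\sqrt{q^dK/\log K}$.*

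**Proof.** For the first bound, let the state never move. Let the reward be the minimum of 1 and $L$ times the distance from the action to the nearest cell center. Every $Q_h^*$ is $L$-Lipschitz. The algorithm earns nothing, while an optimal policy earns $\min\{1,L/(2q)\}$ per step.

For the second bound, we embed the corridors. Put $b=\lfloor q/(16m+2)\rfloor\ge q/(4H)$. Assign to level $v$ the slab of state cells whose first index lies in $(2vb,(2v+1)b]$.

Each slab has $B=bq^{d_1-1}$ cells. Use one for each corridor, and let all points of a state cell behave alike. This realizes Section 5.3 with
$$k=K,\qquad S=(8m+1)B\ge q^{d_1}/4\ge H,\qquad A=q^{d_2}.$$
We extend the MDP to the whole cube as follows.

- **Steps $h\ge3$.** Adjacent slabs have optimal values differing by at most 1, and they are at least $1/(4H)$ apart. Outside the slabs, every action ends the episode. Its reward interpolates these values linearly in the first coordinate, and is constant beyond the last slab.
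- **Step 2.** States other than gates end the episode with reward $\bar v$.
- **Step 1.** At a root, actions with first coordinate $a_1\le1/2$ enter the corridor. All other pairs end the episode with reward $\bar v+G(2a_1-1)_+$.

Every $Q_h^*$ is now $4H$-Lipschitz. At each root, the entering actions come first, form at least half of the centers, and have gap $G$. All stopping targets are at most $\bar v+G$. These are the only properties of the root used in Lemma 5, so its bound applies. □

## 7. Conclusions of Main Theorems

### 7.1. Proof of Main Theorems

**Proof of Theorem 1.** Take $\tau$ from Section 5.3. A UCB rule up to count $k$ is $(H^{-6},\tau,k)$-valid, so Lemma 5 gives (a).

If $R_\Phi(k)<\beta(k)$, then Lemma 5 shows that $\Phi$ is not $(H^{-6},\tau,k)$-valid. For $k'\ge H^{14}k$, Lemma 3 and (4) give
$$R_\Phi(k')\ge\frac{H^{-6}\tau k'}2\ge\frac{H^{-5}}{12288}\sqrt{\frac{k'}k}\sqrt{\frac{SAk'}{\log k'}}\ge\beta(k').\qquad\square$$

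**Proof of Theorem 2.** If $\iota\sqrt{N/k}\le1/(4H)$, apply Lemma 7 with a $\lambda\in\Lambda$ within a factor 2 of this number. Otherwise, the trivial bound $Hk$ is at most $4H^2\iota\sqrt{Nk}$. □

**Proof of Theorem 3.** For (a), apply Theorem 2 with $N=O(r^{-d})$, $\eta=Lr$ and $r=(H^2/(L^2K))^{1/(d+2)}$.

For (b), if $q\le L$, the first bound of Lemma 8 is at least $HK/2$. Otherwise $q>4H$, and both bounds apply. Take their geometric mean with weights $d/(d+2)$ and $2/(d+2)$. The powers of $q$ cancel, and the claimed bound remains. □

### 7.2. Discussion and Conclusions

Uniformly over the number of episodes, the best monotone Q-learning rule has regret $\tilde\Theta(\sqrt{H^4SAK})$. No change of learning rate, count-based bonus or averaging window improves this order. A method that reaches the minimax rate uniformly must leave the class, as the variance-reduced and momentum methods do [4–6].

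The results have the following limits.

- We do not rule out a non-optimistic monotone rule that does better at one preselected $K$. Theorem 1(b) confines any such gain to one interval of ratio $H^{14}$.
- The lower bound concerns deterministic rules with fixed tie-breaking. It does not cover non-monotone bonuses, including the particular Bernstein bonus of [3].
- The hard instances use random rewards and early termination. Appendix A.2 removes early termination under an additional hypothesis.
- Theorem 3(b) concerns fixed uniform grids and Lipschitz $Q^*$. Its instances do not have the Lipschitz transitions assumed in [11].

## Appendix A

### Appendix A.1. The Learning Rate 1/t

**Lemma A1.** *Let $H\ge3$ and $A\ge2$. Use update (2) with $\alpha_{h,t}=1/t$ and any bonuses $b_{h,t}\ge0$. For each $K$, there is a deterministic one-state MDP with*
$$\mathrm{Regret}(K)\ge\frac H2\sum_{j=0}^{H-3}\frac{(\log K)^j}{j!}.$$
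*In particular, the regret is at least $HK/4$ when $K\le e^{H-3}$.*

**Proof.** Let all actions at steps $2,\dots,H$ pay zero. Put
$$f_i(u)=H\,\mathbb P(uU_1\cdots U_i<1),$$
where the $U_j$ are independent and uniform on $[0,1]$. These functions are nonincreasing.

We claim that after $t$ passes along this path, $V_{H-i}\ge f_i(t)$. This is clear when $i=0$. It is also clear when some action is untried, since the value is then $H$.

Otherwise, the largest Q-value is at least the average of all $t$ targets at that step. By induction, this average is at least
$$\frac1t\sum_{u=0}^{t-1}f_{i-1}(u)\ge\frac1t\int_0^tf_{i-1}(u)\,du=f_i(t).$$

At step 1, let the last action end the episode with reward $f_{H-2}(K)$. Let the others pay zero and enter the path. By Lemma 1, at least half of the episodes enter, and each has gap $f_{H-2}(K)$.

The variables $-\log U_j$ are standard exponentials, so
$$f_{H-2}(K)=H\,\mathbb P\big(\mathrm{Poisson}(\log K)\le H-3\big).$$
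This gives the first bound. A Poisson variable with integer mean has that mean as a median, which gives the second. □

The assumption in Section 5.2 of [11] bounds the next-state error at the $t$-th visit by $R\sqrt{H^3\iota/t}$, with their logarithmic factor $\iota$. The claim in the proof also applies to the MDP with one state, one action and zero rewards. There the error at visit $t=\lfloor e^{H-3}\rfloor$ is at least $H/2$. Once $K$ reaches this value, the assumption requires
$$R^2\iota\ge\lfloor e^{H-3}\rfloor/(4H).$$

### Appendix A.2. Unit Rewards and Full-Length Episodes

**Lemma A2.** *Assume the hypotheses of Theorem 1(a). Suppose also that, on every one-state MDP with a constant reward in $[0,1]$, the rule satisfies*
$$V_2^\ell\le V_2^*+\beta(k)/k\qquad\text{for }k<\ell\le2k.$$
*Then there is an MDP with $S+1$ states, rewards in $[0,1]$ and no early termination on which $\mathbb E\,\mathrm{Regret}(2k)\ge\beta(k)/2$. Its initial states are chosen in advance.*

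**Proof.** Add to the MDP of Section 5.3 an absorbing state that pays $(\bar v+G/2)/(H-1)$ per step. Let each former stopping action pay zero and move there. Start the first $k$ episodes in the new state, and the next $k$ at uniformly random roots.

Since $\beta(k)/k\le G/2$, the former stopping actions have targets at most $\bar v+G$. The proof of Lemma 5 applies to the last $k$ episodes, with gap $G/2$ in place of $G$. □
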